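# The Preprocessing–Query Trade-off in Topic-aware Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In topic-aware influence maximization, a query is a mixture of $d$ topics, and the answer is a set of $k$ seeds with large influence spread under that mixture. We study how much preprocessing an $n$-node network needs to support a given query time. In the linear threshold model, we give a table of $\tilde O(n^{(d-1)/3})$ seed sets that answers every query by one lookup with ratio $1-1/e-\varepsilon$, and we prove that this exponent is optimal. Under the Strong Exponential Time Hypothesis (SETH), we then determine the whole trade-off for acyclic networks, over all data structures. For $k=n^{o(1)}$, a constant ratio in query time $n^{q+o(1)}$ has optimal preprocessing exponent
$$(d-1)\min\{1/3,\,(1-q)/2\}+O(1),$$
where the last term lies between $0$ and $2$. For independent cascades, under SETH, even query time $n^{1-\varepsilon}$ requires preprocessing exponent at least $1+3(d-1)/11$.

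## 1 Introduction

Influence maximization asks for $k$ seed nodes in a social network from which a random diffusion reaches as many nodes as possible in expectation [15]. How strongly one person influences another depends on what is being spread. In the topic-aware independent cascade (TIC) and linear threshold (TLT) models [4], an item is a mixture of $d$ topics, and its edge parameters are the same mixture of per-topic parameters. Each item therefore poses a new optimization problem.

Chen, Lin and Yang [10] proposed to answer such queries in real time from seed sets precomputed at landmark points. Their algorithms BTS and MIS do well in experiments, but the guarantees assume sub-additive spread or fully separated topics. They asked for fast algorithms with stronger guarantees. Behind this lies a basic question: how much preprocessing does a guaranteed answer in a given time require?

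We answer this question for the TLT model, up to an additive constant in the exponent that does not depend on $d$. For fixed $d\ge4$ and $k=n^{o(1)}$, the exponents of $n$ in the preprocessing time are as follows.

| Query time | Networks | Upper bound | Lower bound (SETH) |
|---|---|---|---|
| $n^{o(1)}$ up to $n^{1/3}$ | all | $\frac{d-1}{3}+2$ | $\frac{d-1}{3}+\frac13$ |
| $n^{q+o(1)}$, $\frac13<q<1$ | acyclic | $\frac{(d-1)(1-q)}{2}+2$ | $\frac{(d-1)(1-q)}{2}+q$ |

Thus each topic costs a factor $n^{1/3}$, and online computation starts to reduce this cost exactly at query time $n^{1/3}$. The lower bounds hold for every data structure and every constant ratio, even with one seed.

Our first step is a stability theorem (Section 3). On any network, cycles included, threshold spread barely changes when all transition probabilities change by a relative amount slightly below $n^{-1/3}$. Standard likelihood-ratio arguments reach only $n^{-1/2}$.

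We then give two algorithms (Section 4). *Landmark Lookup* attains the first row with ratio $1-1/e-\varepsilon$. *Segment Replay* attains the second with ratio $1/4$, by assembling random walks from stored pieces. For the lower bounds, we build networks that read the digits of the mixture and compute with them (Section 5).

Compared with earlier work, our contributions are:

- (a) the trade-off above;
- (b) the exact exponent $(d-1)/3$ for the number of stored seed sets, with no complexity assumption;
- (c) a separation between the models: under SETH, the cost per topic in TIC stays at least $n^{3/11}$ for every query time $n^{1-\varepsilon}$.

We do not determine the exact TIC exponent, or the trade-off for cyclic networks when $q>1/3$.

## 2 Preliminaries

### 2.1 Topic-aware diffusion models

A network is a directed graph with node set $V$, $n$ nodes and $m$ edges, together with edge parameters $p_i(u,v)\in[0,1]$ for each topic $i\in[d]$. A *mixture* is a probability vector $\lambda$ on $[d]$, and it induces the parameters $p=\sum_i\lambda_ip_i$.

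In the TIC model, each edge is live independently with probability $p(u,v)$. A seed set $S$ activates the nodes that it reaches along live edges.

In the TLT model we require $\sum_up_i(u,v)\le1$, and we use the equivalent description from [15]. Add a dead state $\dagger$ and put
$$P_i(v,u)=p_i(u,v),\qquad P_i(v,\dagger)=1-\sum_up_i(u,v),\qquad P_\lambda=\sum_i\lambda_iP_i .$$
Each node $v$ independently draws a *pointer* from $P_\lambda(v,\cdot)$, and $v$ is activated if the pointers lead from $v$ to $S$. Following the pointers gives the *walk* from $v$. It moves as the Markov chain $P_\lambda$ until it reaches $\dagger$ or repeats a node. On an acyclic network it is an ordinary Markov chain.

The *spread* $\sigma(S,\lambda)$ is the expected number of activated nodes. We write $\sigma(S,P)$ for a general transition matrix $P$. Spread is monotone and submodular in $S$ [15], and it is at least $|S|$. Let $\mathrm{OPT}(\lambda)=\max_{|S|\le k}\sigma(S,\lambda)$.

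### 2.2 Preprocessing schemes

A *scheme* preprocesses a network and a budget $k$, and then answers queries $\lambda$. It has *ratio* $\alpha$ if, for each fixed query, with probability at least $2/3$ it returns at most $k$ seeds with spread at least $\alpha\,\mathrm{OPT}(\lambda)$.

Throughout, $d\ge2$, $\alpha$ and $\varepsilon$ are constants, $n$ is large, and $\tilde O$ hides powers of $\log n$. Arithmetic on $O(\log n)$-bit numbers takes unit time.

We use SETH in its randomized form: there is no $\varepsilon>0$ such that $w$-SAT on $N$ variables can be solved in randomized time $O(2^{(1-\varepsilon)N})$ for every $w$. By the sparsification lemma [14], it suffices to consider formulas with $O(N)$ clauses.

## 3 Stability of Influence Spread

This section concerns the threshold model on an arbitrary network. The idea is to split the steps of a walk into two kinds. Steps from rarely visited nodes are few, so they carry little information about the parameters. Steps from frequently visited nodes may be many, but they are seldom decisive. Two lemmas make the second statement precise.

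Fix $P$, $S$ and a start $v_0\notin S$. The weight $P(\omega)$ of a trajectory $\omega$ is the product of its transition probabilities. A simple path from $v_0$ is *open* if it lies in $V\setminus S$. It is a *success* if its last node, and no other, lies in $S$. Let $f$ be the total weight of successes, which is the probability that $v_0$ is activated, and assume $f>0$.

Let $a(v)$ be the total weight of open paths ending at $v$. For $v\in A\subseteq V\setminus S$, let $e_A(v)$ be the total weight of simple paths from $v$ that end at their first visit to $S$ and meet $A$ only at $v$.

**Lemma 3.1.** *For every $A\subseteq V\setminus S$, we have $\sum_{v\in A}a(v)e_A(v)\le f\ln(e/f)$.*

*Proof.* For a success $\chi$ and a node $z\notin S$ on it, a *loop at $z$* is a trajectory in $V\setminus S$ that starts at $z$, ends at its first return to $z$, and avoids the nodes of $\chi$ before $z$. Let $r_\chi(z)$ be the total weight of these loops, and let $r(\chi)=\sum_zr_\chi(z)$.

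Insert any finite sequence of loops at each node of $\chi$. The result is a trajectory of the Markov chain up to its first visit to $S$. It determines $\chi$ and the loops, because the next node of $\chi$ always follows the last visit to the current one. Hence
$$\sum_\chi P(\chi)e^{r(\chi)}\le\sum_\chi P(\chi)\prod_z\frac1{1-r_\chi(z)}\le1 .$$
This is the classical loop-erasure decomposition [17]. Jensen's inequality now gives $\sum_\chi P(\chi)r(\chi)\le f\ln(1/f)$.

The sum in the lemma is the total weight of pairs $(\rho,\rho')$, where $\rho$ is counted by $a(v)$ and $\rho'$ by $e_A(v)$ for some $v\in A$. The concatenation $\rho\rho'$ determines the pair, since the junction is its last visit to $A$.

Let $z$ be the first node of $\rho$ that lies on $\rho'$. Following $\rho$ up to $z$ and $\rho'$ from $z$ gives a success $\chi$. If $z=v$, then $\rho\rho'=\chi$. Otherwise $\rho\rho'$ is $\chi$ with exactly one loop inserted at $z$. So the sum is at most $\sum_\chi P(\chi)(1+r(\chi))\le f\ln(e/f)$. ∎

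A *score* is a function $\xi$ on transitions with $|\xi|\le1$ and $\sum_uP(v,u)\xi(v,u)=0$ for every $v$, where the sum includes $u=\dagger$. Let $H(\omega)$ be the probability of success given that the walk begins with $\omega$. For an open path $\omega$ with last node $v_\omega$, put
$$D(\omega)=\Big|\sum_uP(v_\omega,u)\,\xi(v_\omega,u)\,H(\omega u)\Big| .$$

**Lemma 3.2.** *For every score, $\sum_{\omega\text{ open}}P(\omega)\,a(v_\omega)\,D(\omega)\le2f\ln(e/f)$.*

*Proof.* Fix $\omega$ and let $v=v_\omega$. Draw pointers for all nodes outside $\omega$, and draw $u,u'$ independently from $P(v,\cdot)$. Let $I(u)$ indicate that the pointers lead from $u$ to $S$ without meeting $\omega$ or $\dagger$. Then $\mathbb E[I(u)\mid u]=H(\omega u)$. Since $\xi$ has mean zero,
$$D(\omega)=\big|\mathbb E[\xi(v,u)(I(u)-I(u'))]\big|\le2\Pr[I(u)=1,\ I(u')=0].$$

On this event, let $\rho^+$ be the path from $v$ through $u$ to $S$. Let $\rho^-$ be the trajectory from $v$ through $u'$, stopped when it reaches $\dagger$, returns to $\omega$, or repeats a node. The two share no node except $v$, since otherwise the pointers would lead from $u'$ to $S$. They therefore use distinct pointers, and a given pair occurs with probability $P(\rho^+)P(\rho^-)$.

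Now $R=\omega\rho^-$ is a complete failed run of the walk, and $\rho^+$ meets its node set $V(R)$ only at $v$. Since $R$ and $v$ determine $\omega$, the sum in the lemma is at most
$$2\sum_RP(R)\sum_{v\in V(R)}a(v)\,e_{V(R)}(v).$$
Apply Lemma 3.1 and $\sum_RP(R)\le1$. ∎

**Theorem 3.3.** *Let $0<\delta\le1$. Suppose that $e^{-\delta}P(v,u)\le P'(v,u)\le e^\delta P(v,u)$ for all $v\in V$ and $u\in V\cup\{\dagger\}$. Then for every nonempty $S$,*
$$|\ln\sigma(S,P')-\ln\sigma(S,P)|=O(\delta\,n^{1/3}\ln^{4/3}n).$$

*Proof.* Let $\kappa=\ln(e/f)$, and let $\Xi$ be the sum of a score over the steps of the walk from $v_0$. We first show that, for any transition matrix and any score,
$$|\mathbb E[\Xi\,\mathbf 1_{\text{success}}]|\le7f\,n^{1/3}\kappa^{4/3}.\tag{1}$$

*Phases.* Divide the walk into phases. Each begins at an open prefix $\pi$, called its *anchor*. The first anchor is $(v_0)$, and the anchor after $\pi$ is the first longer open prefix $\omega$ with $H(\omega)\ge2H(\pi)$. Every anchor has $H(\pi)\ge f$, and there are at most $1+\log_2(1/f)\le2\kappa$ phases. The possible $j$-th anchors are mutually exclusive, so summing over all possible anchors gives
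$$\sum_\pi P(\pi)H(\pi)\le2\kappa f.\tag{2}$$

Given $\pi$, the rest of the walk is a walk from $v_\pi$ in which the earlier nodes of $\pi$ act as dead states. Its success probability is $H(\pi)$, and both lemmas apply to it. Let $a_\pi$ be its function $a$.

Fix $\theta>0$. An open prefix $\omega$ in the phase of $\pi$ is *light* if $a_\pi(v_\omega)<\theta$, and *heavy* otherwise. The step that follows $\omega$ receives the same label.

*Heavy steps.* By Lemma 3.2 and (2), their contribution to the left side of (1) is at most
$$\sum_{\omega\text{ heavy}}P(\omega)D(\omega)\le\sum_\pi P(\pi)\frac{2H(\pi)\kappa}{\theta}\le\frac{4f\kappa^2}{\theta}.$$

*Light steps.* Let $N$ be their number and $M$ their total score. Since $H(\omega)<2H(\pi)$ throughout the phase of $\pi$,
$$\mathbb E[N\mathbf 1_{\text{success}}]=\sum_{\omega\text{ light}}P(\omega)H(\omega)\le\sum_\pi2P(\pi)H(\pi)\,n\theta\le4\kappa fn\theta .$$
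The label of a step is known before the step is taken. So Hoeffding's lemma gives $\mathbb E\exp(tM-t^2N/2)\le1$ for every real $t$. Conditioning on success and applying Jensen's inequality,
$$t\,\mathbb E[M\mid\text{success}]\le\kappa+2t^2\kappa n\theta .$$
Optimizing over $t$ gives $|\mathbb E[M\mid\text{success}]|\le\kappa\sqrt{8n\theta}$. The choice $\theta=(\kappa^2/n)^{1/3}$ proves (1).

*Interpolation.* Let $P_t=(1-t)P+tP'$ for $t\in[0,1]$. On the common support, $\xi=(P'-P)/((e^\delta-1)P_t)$ is a score for $P_t$. Differentiating the weight of each success gives $df/dt=(e^\delta-1)\,\mathbb E[\Xi\mathbf 1_{\text{success}}]$.

We have $f\ln^{4/3}(e/f)=O((f+1/n)\ln^{4/3}n)$. Summing (1) over the starts and using $\sigma\ge1$, we obtain
$$\Big|\frac{d}{dt}\sigma(S,P_t)\Big|=O(\delta\,n^{1/3}\ln^{4/3}n)\,\sigma(S,P_t).$$
Integrating over $t$ completes the proof. ∎

The hypothesis on $\dagger$ matters. A common relative change of the weights along a long path has an effect of order $\delta n$. Nearby mixtures satisfy the hypothesis automatically, since $P_\lambda(v,\dagger)$ is also a nonnegative linear form in $\lambda$.

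## 4 Preprocessing Based Algorithms

Both algorithms round the query to a landmark. Unlike the landmarks of [10], ours are full mixtures. They do not depend on the edges or their parameters.

**Lemma 4.1.** *Fix $\gamma\in(0,1)$ and let $n^{-2}\le\delta\le1$. There is a set $\Lambda_\delta$ of $O((\delta^{-1}\ln n)^{d-1})$ mixtures with the following property, in both models. From any $\lambda$ one can compute, in time $O(\log n)$, a mixture $\tilde\lambda$ and a landmark $\mu\in\Lambda_\delta$ such that $e^{-\delta}\le\tilde\lambda_i/\mu_i\le e^\delta$ for all $i$, and $|\sigma(S,\tilde\lambda)-\sigma(S,\lambda)|\le\gamma$ for all $S$.*

*Proof.* Let $\zeta=\gamma/(dn^3)$ and $y_i=\max\{\zeta,\lambda_i/\max_j\lambda_j\}$. Normalize $y$ to obtain $\tilde\lambda$. Round each $y_i$ up to a power of $e^{-\delta}$ and normalize to obtain $\mu$. The bound on $\tilde\lambda_i/\mu_i$ follows, and so does the count, because some $y_i$ equals $1$.

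The total variation distance between $\lambda$ and $\tilde\lambda$ is at most $d\zeta$. The diffusion makes at most $n^2$ independent choices, so the two spreads differ by at most $n\cdot n^2d\zeta=\gamma$. ∎

Since $\mathrm{OPT}\ge1$, answering $\tilde\lambda$ in place of $\lambda$ loses at most $2\gamma$ in the ratio. In the rest of this section we write $\lambda$ for $\tilde\lambda$.

### 4.1 Landmark Lookup (LL) algorithm

Take $\gamma=\varepsilon/8$ and $\delta=c\varepsilon/(n^{1/3}\ln^{4/3}n)$ for a small constant $c$. At each landmark, run the algorithm of Tang, Xiao and Shi [22]. In expected time $\tilde O(k(m+n))$ it finds a $(1-1/e-\varepsilon/2)$-approximation, with failure probability $n^{-C}$ for any chosen constant $C$. A query returns the set stored at its landmark.

**Theorem 4.2.** *On every TLT network, LL has ratio $1-1/e-\varepsilon$ and query time $O(k+\log n)$. It stores $\tilde O(n^{(d-1)/3})$ seed sets and has expected preprocessing time $\tilde O(k(m+n)n^{(d-1)/3})$. With high probability the guarantee holds for all mixtures at once.*

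*Proof.* The matrices $P_\lambda$ and $P_\mu$ satisfy the hypothesis of Theorem 3.3. For small $c$, the spreads of every seed set under them agree within a factor $e^{\varepsilon/8}$. Transferring the stored solution from $\mu$ to $\lambda$ thus loses at most $\varepsilon/4$, and Lemma 4.1 loses another $\varepsilon/4$. Take a union bound over the landmarks. ∎

### 4.2 Segment Replay (SR) algorithm

With more query time we can use coarser landmarks. The spread may then change completely between a query and its landmark. Short pieces of a walk still have almost the same law, so we store such pieces and join them online.

Let the network be acyclic, with its nodes ordered so that walks move forward. Fix $q\in(0,1)$ and put
$$B=n^{1-q},\qquad\gamma=10^{-3},\qquad\delta=\frac{c}{\sqrt B\,\ln n}$$
for a small constant $c$. We regard a step of the walk as drawing a topic $i$ from the mixture and then moving according to $P_i$.

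Given a set $X$ of *terminals*, a *segment* from $u$ is the walk from $u$ until its next arrival in $X\cup\{\dagger\}$, together with the topics drawn. A segment *contains* its start and its interior nodes, but not its endpoint. Let $G_\lambda(u,v)$ be the probability that a segment from $u$ contains $v$, and let
$$\mathrm{loc}_\lambda(v)=\sum_{u\notin X}G_\lambda(u,v).$$
The likelihood ratio of a segment is $\prod_i(\lambda_i/\mu_i)^{n_i}$, where $n_i$ counts its draws of topic $i$. The segment is *good* if this ratio lies in $[e^{-\gamma},e^\gamma]$.

**Lemma 4.3.** *Suppose that $\mathrm{loc}_\mu(v)\le B$ for all $v$. Then, under each of $\lambda$ and $\mu$, a segment from any node is good and has length $O(B\ln n)$ with probability at least $1-n^{-10}$. In particular, every event about one segment satisfies $\Pr_\lambda\le e^\gamma\Pr_\mu+n^{-10}$, and vice versa.*

*Proof.* Let $Q$ be the restriction of $P_\mu$ to $V\setminus X$. As row vectors on this set,
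$$\mathrm{loc}_\mu Q=\mathrm{loc}_\mu-\mathbf 1\le(1-1/B)\,\mathrm{loc}_\mu .$$
Hence $\mathbf 1Q^t\le\mathrm{loc}_\mu Q^t\le Be^{-t/B}\mathbf 1$. Under $\mu$, a segment is therefore longer than $L=\lceil14B\ln n\rceil+1$ with probability at most $n^{-12}$.

The log-likelihood ratio of a sequence of topics is a sum of independent terms in $[-\delta,\delta]$. Under either mixture, their means have absolute value at most $\delta^2$. For small $c$, Hoeffding's maximal inequality shows that the first $L$ partial sums all lie in $[-\gamma,\gamma]$, except with probability $n^{-12}$. By a change of measure on the first $L$ steps, the length exceeds $L$ under $\lambda$ with probability at most $(1+e^\gamma)n^{-12}$. The claims follow. ∎

Call a landmark $\mu$ *small* if $\sigma(\{v\},\mu)\le B$ for every $v$. In that case Lemma 4.3 applies with $X=\emptyset$, so all spreads under $\lambda$ and $\mu$ agree within a factor $e^{2\gamma}$. We simply store a $1/2$-approximation for $\mu$.

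If $\mu$ is not small, then
$$\mathrm{OPT}(\lambda)\ge B/2.\tag{3}$$
To see this, apply Lemma 4.3 with the terminals $\{v:\sigma(\{v\},\mu)>B\}$, and let $v$ be the first of them. A walk from an earlier node visits $v$ exactly when its first segment ends there. Thus $\sigma(\{v\},\lambda)\ge e^{-\gamma}(B-n^{-9})$.

For a landmark that is not small, the algorithm chooses its terminals $X$ by a flow rule. Let $s=\gamma B/k$, and process the nodes in order, computing
$$F(v)=\frac1s+\sum_uF^+(u)P_\mu(u,v).$$
If $F(v)\ge1+\gamma$, put $v$ in $X$ and set $F^+(v)=1$. Otherwise set $F^+(v)=F(v)$.

**Lemma 4.4.** *The set $X$ has size $O(kn/B)$ and satisfies the hypothesis of Lemma 4.3. For every query $\lambda$ with landmark $\mu$, some set of at most $k$ terminals has spread at least $0.42\,\mathrm{OPT}(\lambda)$.*

*Proof.* Summing the recurrence gives $\sum_v(F(v)-F^+(v))\le n/s$. Each terminal contributes at least $\gamma$, so $|X|\le n/(\gamma s)$.

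For $v\notin X$, induction along the order gives
$$\frac{\mathrm{loc}_\mu(v)}s+\sum_{x\in X}G_\mu(x,v)=F(v)<1+\gamma .$$
In particular $1\le\mathrm{loc}_\mu(v)\le(1+\gamma)s\le B$. Lemma 4.3 now yields
$$\mathrm{loc}_\lambda(v)\le2s,\qquad\sum_{x\in X}G_\lambda(x,v)\le1+3\gamma.\tag{4}$$
These bounds also hold for $v\in X$, since then $G_\lambda(u,v)=\mathbf 1[u=v]$.

Let $S^*$ be optimal for $\lambda$. Independently for each $v\in S^*$, choose terminal $x$ with probability $G_\lambda(x,v)/(1+3\gamma)$, and choose nothing with the remaining probability. Let $S$ be the set chosen. We bound its expected spread.

Let $x_1,x_2,\dots$ be the terminals on the walk from a node $u$. Let $h_u$ be the probability that a segment starting at one of them contains a node of $S^*$. By (3) and (4), initial segments from nonterminals contribute at most $2ks\le4\gamma\,\mathrm{OPT}(\lambda)$ to the spread of $S^*$. Hence
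$$\sum_uh_u\ge(1-4\gamma)\,\mathrm{OPT}(\lambda).$$

Let $g(x)$ be the probability that a segment from $x$ contains a node of $S^*$. Let $A$ be the sum of $g(x_i)$ up to and including the first $i$ for which this happens, or over all $i$ if it never does. Then $\mathbb EA=h_u$. Given the walk up to a terminal that is counted in $A$, the expected sum from that terminal on is a hitting probability, so it is at most $1$. Expanding the square gives $\mathbb EA^2\le2h_u$.

The function $\phi(t)=(1-e^{-t})/t$ is convex and decreasing. Jensen's inequality for the law biased by $A$ gives
$$\mathbb E[1-e^{-A}]=\mathbb E[A\,\phi(A)]\ge\phi(2)\,h_u .$$

The $x_i$ are distinct, and $g(x)\le\sum_{v\in S^*}G_\lambda(x,v)$. So, given the walk, $S$ meets it with probability at least
$$1-e^{-A/(1+3\gamma)}\ge\frac{1-e^{-A}}{1+3\gamma}.$$
Summing over $u$,
$$\mathbb E\,\sigma(S,\lambda)\ge\frac{\phi(2)(1-4\gamma)}{1+3\gamma}\,\mathrm{OPT}(\lambda)>0.42\,\mathrm{OPT}(\lambda).\qquad∎$$

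It remains to run reverse influence sampling [5] on the terminals, without looking inside segments. Let $K=\lceil Ck\ln n\rceil$ for a large constant $C$.

**Algorithm SR.**

*Preprocessing.* At each small landmark, store a seed set as above. At every other landmark $\mu$, compute $X$ and sample a list of $\Theta(Kkn/B)$ independent segments from each node under $\mu$. Store only the endpoint and the $d$ topic counts of each segment.

*Query.*

1. Find the landmark. If it is small, return its seed set.
2. To generate a segment from $u$, read the entries of its list that this query has not yet used, until one is accepted. Reject an entry if it is not good. Otherwise accept it with probability $e^{-\gamma}$ times its likelihood ratio.
3. Generate walks from uniformly random starts by joining segments, until some terminal has been visited $K$ times. Let $N$ be the number of walks.
4. Generate $N$ fresh walks. Return the terminals chosen by $k$ rounds of greedy maximum coverage on them.

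**Theorem 4.5.** *On every acyclic TLT network, SR has ratio $1/4$, query time $\tilde O(k^2n^q)$ and expected preprocessing time $\tilde O(k^2n^{2+(d-1)(1-q)/2})$.*

*Proof.* There are $\tilde O(B^{(d-1)/2})$ landmarks. At each one, the single-node spreads and $X$ take linear time by dynamic programming. The lists take expected time $n\cdot\tilde O(k^2n/B)\cdot\tilde O(B)=\tilde O(k^2n^2)$. This also covers the cost at a small landmark, whose guarantee was shown above.

Consider a landmark that is not small. An entry is accepted with probability at least $1/2$, and an accepted segment has its law under $\lambda$ conditioned on being good. The query uses $\tilde O(n^3)$ segments. By Lemma 4.3, we may treat the walks as exact independent samples, at a cost of $o(1)$ in probability.

Let $Y=\max_{x\in X}\sigma(\{x\},\lambda)$. By Lemma 4.4, submodularity and (3), we have $Y\ge B/(5k)$. A walk visits $x$ with probability $\sigma(\{x\},\lambda)/n$. Chernoff bounds show that, with high probability,
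$$Kn/(2Y)\le N\le2Kn/Y$$
and each terminal is visited $O(K)$ times. A walk starts at most one segment at each node, so with high probability no list runs out. The time is $\tilde O(N+K|X|)=\tilde O(k^2n/B)$, and we abort if this bound is exceeded.

For $S\subseteq X$, estimate $\sigma(S,\lambda)$ by $n/N$ times the number of fresh walks that meet $S$. The error exceeds $\gamma\max\{\sigma(S,\lambda),Y\}$ with probability at most $2e^{-\gamma^2K/6}$. By a union bound, all sets of at most $k$ terminals are estimated within $\gamma\,\mathrm{OPT}(\lambda)$. Including the loss from Lemma 4.1, the ratio is at least $0.42(1-1/e)-4\gamma>1/4$. ∎

## 5 Lower Bounds

A query has only $d-1$ free coordinates, but a network can extract many digits from each. We first show how to run programs on these digits, and then choose the programs in two ways.

### 5.1 Networks that read the mixture

Let $b\ge2$, $\beta=8b$ and $T=\beta^\ell$. Encode an array $x=(x_{ij})\in\{0,\dots,b-1\}^{(d-1)\times\ell}$ by the mixture $\lambda(x)$ with
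$$\lambda_i=\frac1d\sum_{j=1}^\ell(8x_{ij}+3)\beta^{-j}\quad(i<d),\qquad\lambda_d=1-\sum_{i<d}\lambda_i .$$
Then
$$(d\beta^j\lambda_i\bmod\beta)\in[\,8x_{ij}+3,\ 8x_{ij}+4\,).\tag{5}$$

A *program* is a directed acyclic graph of states with a start state. Each state other than a sink reads one digit $x_{ij}$ and follows one of $b$ arcs according to its value. Consider $R$ programs with $Z$ states in total, and $M$ *candidates*, each of which *accepts* some set of sinks. For a set $\mathcal C$ of candidates, let $\mathrm{val}(\mathcal C,x)$ be the fraction of the programs whose sink on input $x$ is accepted by a member of $\mathcal C$.

**Lemma 5.1.** *Fix $\varrho>0$. Let $T\to\infty$, with $\eta\in(0,1)$ and $b,Z,1/\eta=T^{o(1)}$. In each model there are a network with a node for each candidate, and a number $U>0$, such that for every $x$ the following hold under $\lambda(x)$.*

1. *A candidate $c$ has spread at most $U(\mathrm{val}(\{c\},x)+\eta)$. Every other node has spread at most $\eta U$.*
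2. *A set $\mathcal C$ of candidates has spread at least $(1-\eta)U\,\mathrm{val}(\mathcal C,x)$.*

*The numbers of nodes and edges, and the construction time, are at most $(T^3+MT^2)T^{o(1)}$ in the TLT model and $(T^{11/3+\varrho}+M)T^{o(1)}$ in the TIC model. The TLT network is acyclic.*

*Proof.* Put $g=\lceil4Z/\eta\rceil$.

*The TLT network.* We describe the transitions of the walk. Split the candidates into $\lceil M/T\rceil$ groups of at most $T$. Each group gets its own copy of the following construction. Let
$$J=dgT,\qquad W=\beta J,\qquad L_j=dJ\beta^j,\qquad L=L_\ell=d^2gT^2 .$$

A state that reads $x_{ij}$ becomes a *block* of nodes $(t,z)$, with $0\le t\le L_j$ and $z\in\mathbb Z_W$. Its *entries* are the nodes $(0,z)$ with $0\le z<J$. From $(t,z)$ with $t<L_j$, the walk moves to $(t+1,z+1)$ under topic $i$, and to $(t+1,z)$ under any other topic. From $(L_j,z)$ it moves to a uniformly random entry of the successor state for the digit $\lfloor z/(8J)\rfloor$.

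A sink becomes a block consisting of $J$ entries only. From each of them, the walk moves with probability $1/T$ to each candidate of the group that accepts the sink, and otherwise to $\dagger$. Candidates move to $\dagger$.

A copy has at most $I=ZW(L+1)$ block nodes. To each entry of each start state, attach $H=\lceil4I/(\eta J)\rceil$ *audience* nodes that move to it with probability $1$. Put $U=RJH/T$. Each copy has size $T^{3+o(1)}$, which gives the size bound.

The displacement across a block is binomial with mean $L_j\lambda_i=J\cdot d\beta^j\lambda_i$. It deviates from the mean by $J$ or more with probability at most $2e^{-2J^2/L}=2e^{-2g}$. Otherwise, by (5), the final position satisfies $8x_{ij}+2<z/J<8x_{ij}+6$, and the digit is read correctly. So an audience walk runs its program correctly except with probability $2Ze^{-2g}\le\eta/4$.

The audience therefore contributes between $(1-\eta/4)U\,\mathrm{val}(\{c\},x)$ and $U(\mathrm{val}(\{c\},x)+\eta/4)$ to the spread of a candidate $c$. All other nodes contribute at most $1+I/T\le\eta U/2$. No walk visits two candidates, so their spreads add. This proves both claims about candidates.

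Now let $v$ be a block node. Transitions between consecutive layers of its block are doubly stochastic, so starts inside the block contribute at most $L+1$ to its spread. The walks from outside arrive equally often at each of the $J$ entries in expectation, so they contribute at most $(RJH+I)/J$. The total is at most
$$RH+2I/J\le2RH=2U/(dg)\le\eta U .$$
Audience nodes have spread $1$.

*The TIC network.* We use a known fact about site percolation on the triangular lattice ([16, 21]; see [18, Section 7]). For $p<1/2$, an $r\times r$ rhombus has an open left–right crossing with probability at most $C\exp(-c\,r/\mathcal L(p))$, where $\mathcal L(p)=|p-1/2|^{-4/3+o(1)}$ as $p\to1/2$. The crossing probabilities at $p$ and $1-p$ sum to $1$.

For $\theta\in[0,1]$, the probability $p=\frac12\pm\frac12(\lambda_i-\theta)$ is a mixture of valid per-topic probabilities. Take a rhombus of side $\lceil T^{4/3+\varrho/2}\rceil$. Replace each site by a directed edge of probability $p$, and join its head to the tails of the neighbouring sites by sure edges. Add a source on the left and a target on the right, also with sure edges.

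We call this a *switch*. It has size $O(T^{8/3+\varrho})$. If $|\lambda_i-\theta|\ge3/(dT)$, then except with probability $\exp(-T^{\Omega(1)})$, its source reaches its target exactly when $\pm(\lambda_i-\theta)>0$.

By (5), $x_{ij}=y$ holds exactly when $d\beta^j\lambda_i\in(\beta t+8y,\ \beta t+8y+8)$ for some integer $0\le t<\beta^{j-1}$. Moreover, $d\beta^j\lambda_i$ is at distance at least $3$ from all these endpoints. So this condition is tested by at most $T$ parallel branches, each consisting of two switches in series.

For each sink, make $g$ copies of its program. In each copy, replace every arc by the corresponding digit test. Let $I=T^{11/3+\varrho+o(1)}$ bound the number of nodes created. In each copy, give the designated sink sure edges to $H=I+1$ new audience nodes. Give each candidate sure edges to the starts of all copies made for the sinks that it accepts. Put $U=gRH$. The size bound follows.

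All switches behave correctly except with probability $\exp(-T^{\Omega(1)})$. When they do, a set $\mathcal C$ of candidates activates exactly $U\,\mathrm{val}(\mathcal C,x)$ audience nodes, which gives claim 2. The remaining nodes and the exceptional event add at most $2H\le\eta U$ to the spread of a candidate. Any other node reaches at most $I+H\le\eta U$ nodes. ∎

### 5.2 Number of stored seed sets

**Theorem 5.2.** *For every $d\ge2$ and $\alpha\in(0,1]$, there are arbitrarily large acyclic TLT networks, with $k=O(\log n)$, on which any family of seed sets containing an $\alpha$-approximation for every mixture has at least $n^{(d-1)/3-o(1)}$ members.*

*Proof.* Let $D=(d-1)\ell$ and $t=\lceil4/\alpha\rceil$. Choose a prime $b\in(t^2D,2t^2D]$ and let $\ell\to\infty$. Regard $x$ as a polynomial of degree less than $D$ over $\mathbb F_b$.

For each $r\in\mathbb F_b$, a program with $O(bD)$ states evaluates $x(r)$ by Horner's rule and ends in the sink $(r,x(r))$. Take one candidate for each sink, accepting only that sink. Apply Lemma 5.1 with $\eta=\alpha/(4b)$, and let $k=b$. Then $n=T^{3+o(1)}$.

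The graph $\Gamma_x=\{(r,x(r)):r\in\mathbb F_b\}$ is a seed set of spread at least $(1-\eta)U$. By submodularity, any seed set $S$ has spread at most $U(|S\cap\Gamma_x|/b+\alpha/4)$. So an $\alpha$-approximation satisfies $|S\cap\Gamma_x|\ge\alpha b/2$.

Two different graphs share fewer than $D$ points. If one set $S$ served $t$ different arrays, inclusion–exclusion would give $|S|\ge t\alpha b/2-t^2D/2>b$, which is impossible. The family therefore has at least $b^D/t=T^{d-1-o(1)}$ members. ∎

Hence the exponent $1/3$ in Theorems 3.3 and 4.2 is optimal. The bound also covers algorithms such as MIS that choose their seeds from a union of $d$ stored sets, because one of those sets must then have ratio $\alpha/d$.

### 5.3 Arbitrary schemes

**Theorem 5.3.** *Assume SETH, and fix $\alpha,\varepsilon>0$. The following hold even for $k=1$ and $m\le n$.*

1. *Let $d\ge4$ and $1/3\le q<1$. No scheme of ratio $\alpha$ for acyclic TLT networks has query time $O(n^{q-\varepsilon})$ and preprocessing time $O(n^{q+(d-1)(1-q)/2-\varepsilon})$.*
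2. *Let $d\ge2$. No scheme of ratio $\alpha$ for TIC networks has query time $O(n^{1-\varepsilon})$ and preprocessing time $O(n^{1+3(d-1)/11-\varepsilon})$.*

*Proof.* In case 1, let $\tau=(1-q)/2$. In case 2, let $q=1$ and $\tau=1/(11/3+\varrho)$, with $\varrho$ so small that $(d-1)(3/11-\tau)<\varepsilon/2$. In both cases $E=q+(d-1)\tau$ exceeds $1$. We may assume $\varepsilon<q$.

Take a $w$-CNF formula with $N$ variables and $O(N)$ clauses. Put
$$\nu=2^{N/E},\qquad b=2^{\lceil\sqrt N\rceil},\qquad\ell=\lfloor\tau\log_b\nu\rfloor ,$$
so that $T=\nu^{\tau+o(1)}$. Let the array $x$ encode an assignment to $(d-1)\ell\log_2b$ of the variables, and let $z$ range over assignments to the rest. There are $\nu^{(d-1)\tau+o(1)}$ choices of $x$ and $\nu^{q+o(1)}$ choices of $z$.

*Creating a gap.* We use the protocol of Aaronson and Wigderson [1], in the manner of Abboud, Rubinstein and Williams [2]. Arrange the clauses in an $h\times h$ array with $h=\Theta(\sqrt N)$, repeating clauses if necessary. Choose a prime $p\in(h^2,2h^2]$.

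For each column $j$, let $A_{x,j}$ be the polynomial of degree less than $h$ over $\mathbb F_p$ whose value at $i\in[h]$ is $0$ if $x$ satisfies clause $(i,j)$, and $1$ otherwise. Define $A_{z,j}$ in the same way. Then $(x,z)$ satisfies the formula exactly when
$$\Phi_{x,z}=\sum_jA_{x,j}A_{z,j}$$
vanishes on $[h]$.

For each $r\in\mathbb F_p$, take a program whose sink records $r$ and the vector $y=(A_{x,j}(r))_{j\le h}$. This vector is linear in the clause indicators, and each indicator depends on at most $w$ digits. Keeping a running sum thus takes $O(Np^h)=2^{o(N)}$ states.

A candidate is a pair $(z,\Psi)$, where $\Psi$ is a polynomial of degree less than $2h$ that vanishes on $[h]$. It accepts the sink $(r,y)$ if $\sum_jy_jA_{z,j}(r)=\Psi(r)$. There are $M=\nu^{q+o(1)}$ candidates, and for large $N$ they have two properties.

- If $(x,z)$ satisfies the formula, then $(z,\Phi_{x,z})$ is a candidate of value $1$ on $x$.
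- If $(z,\Psi)$ has value greater than $\alpha/4\ge2h/p$ on $x$, then $\Psi=\Phi_{x,z}$, so $(x,z)$ satisfies the formula.

*The algorithm.* Apply Lemma 5.1 with $\eta=\alpha/4$. The network has size at most $\nu^{1+o(1)}$. In case 1 this holds because $3\tau\le1$ and $q+2\tau=1$, and in case 2 by the choice of $\tau$. Add isolated nodes so that $m\le n$.

Preprocess the network and query $\lambda(x)$ for every $x$. Whenever the answer is a candidate $(z,\Psi)$, test the assignment $(x,z)$ directly.

If $x$ extends to a satisfying assignment, then $\mathrm{OPT}(\lambda(x))\ge3U/4$. A correct answer has spread at least $3\alpha U/4$. By Lemma 5.1 it is a candidate of value at least $\alpha/2$, so the test succeeds. We thus decide satisfiability with one-sided error at most $1/3$.

The total time is
$$\nu^{1+o(1)}+\nu^{E-\varepsilon/2+o(1)}+\nu^{(d-1)\tau+q-\varepsilon+o(1)}=O(2^{(1-\varepsilon')N}),$$
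where $\varepsilon'>0$ does not depend on $w$ or on the clause density. This contradicts SETH. ∎

For query time $n^{q+o(1)}$, apply part 1 with a parameter slightly larger than $\max\{q,1/3\}$. Together with Theorems 4.2 and 4.5, this gives the table in the introduction.

## 6 Related Work

Kempe, Kleinberg and Tardos [15] formulated influence maximization in the two diffusion models. Reverse sampling [5, 22] solves one instance in time $\tilde O(k(m+n))$, and recent work removes the factor $k$ [20, 23].

The topic-aware models are due to Barbieri, Bonchi and Manco [4]. The closest works to ours are the preprocessing methods of Chen, Lin and Yang [10], the index over mixtures of Aslay et al. [3], and the pruning and materialization methods of S. Chen et al. [8]. The guarantees in [8] concern a tree-based approximation of the spread. None of these works gives worst-case bounds on the preprocessing needed for a constant ratio in sublinear time.

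Sensitivity to the parameters is studied in [9, 13]. For independent cascades, Lemma 5 of [9] bounds the effect of a factor $1+\delta$ by $(1+\delta)^n$. With Lemma 4.1, it gives a TIC table of $\tilde O(n^{d-1})$ seed sets, so the TIC preprocessing exponent is $\Theta(d)$ under SETH.

Our estimate for light steps is a likelihood-ratio bound in the spirit of Chayes et al. [7]. The exponent $1/3$ also appears in the coin problem, as the threshold for the width of read-once branching programs found by Braverman, Garg and Zamir [6]. Theorem 3.3 instead concerns the total number of nodes, gives relative error, and allows walks that die on meeting their own past.

Joining stored walk segments is an idea from PageRank estimation [11]. Using percolation as an amplifier is due to Dubiner and Zwick [12]. Peng [19] used the framework of [2] to prove hardness of dynamic influence maximization, where the input arrives through edge updates. In our setting the network is fixed and the input consists of a constant number of mixture weights. The exponents come from the cost of reading them.

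## 7 Future Work

One open problem is whether the trade-off for $q>1/3$ extends to cyclic networks. Segment Replay would have to detect self-intersections without opening its segments. Another is to raise its ratio to $1-1/e-\varepsilon$, and to close the additive gap, at most $5/3$, between our upper and lower exponents. For independent cascades, the exponent per topic lies between $3/11$ and $1$ under SETH, and its value remains to be determined. Finally, our hard networks are artificial, and it would be useful to measure how sensitive learned networks are to the mixture.
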